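# Sharp Limits on the Conditioning of Matrix Step Sizes in Stochastic Gradient Processes with Łojasiewicz Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the process $X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n$ with martingale difference errors $V_n$. The random symmetric matrix $A_n$ has its spectrum in a prescribed interval $[b_n,a_n]$, where $\sum a_n^2<\infty$, $\sum b_n=\infty$ and $a_n/b_n\uparrow\infty$. For sufficiently regular sequences, we find necessary and sufficient conditions for $\nabla g(X_n)$ to tend almost surely to $0$ along bounded trajectories, for all $g$ with a given Łojasiewicz exponent and all errors with a bounded conditional moment of given order. If this order exceeds $2$ and $a_n,b_n$ are powers of $n$, the fastest growth of $a_n/b_n$ compatible with all real analytic $g$ is $n^{2/7}$. For Gaussian errors and power bounds with $nb_n\to\infty$, we also find the exact threshold for each smooth Morse function having a saddle point.

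*Key Words and Phrases:* stochastic gradient, matrix step size, condition number, Łojasiewicz inequality

## 1 Introduction

Let $g:\mathbb R^p\to\mathbb R$ be differentiable, its gradient being observed with random errors $V_n$. A stationary point of $g$ is sought by means of the recursion

$$X_{n+1}=X_n-A_n\nabla g(X_n)-A_nV_n, \tag{1}$$

where the symmetric positive definite matrix $A_n$ may depend on the past.

Monnez (2006) proves that $\nabla g(X_n)\to0$ almost surely, without assuming that the stationary point is unique. His assumption H4d is that the condition numbers of the $A_n$ are bounded. Restrictions of the same kind appear in Bertsekas and Tsitsiklis (2000) and in Leluc and Portier (2023). Patel (2022) and Patel, Zhang and Tian (2022) study deterministic matrices under the weaker requirement $\lambda_{\max}(A_n)^2/\lambda_{\min}(A_n)\to0$.

We determine how far H4d can be relaxed when $g$ satisfies a Łojasiewicz inequality, as analytic functions and Morse functions do. Section 2 gives three conditions on the spectral bounds which together ensure $\nabla g(X_n)\to0$ along bounded trajectories. Section 3 gives examples showing that each condition is necessary for regular sequences. Section 4 shows that, with Gaussian errors, the obstruction behind the second condition is present at every nondegenerate saddle point. Section 5 states the resulting thresholds.

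The proofs rest on one observation. Matrices of condition number $\kappa$ can carry the process a fixed distance along a level set while lowering $g$ by only about $\kappa^{-1/2}$. The question is therefore whether $g(X_n)$ can keep fluctuating by that amount near a critical value. Such fluctuations can come from slow descent, from the accumulation of small errors, or from a single large error.

We write $(T_n)$ for a filtration such that $X_1,A_1,\dots,A_n,V_1,\dots,V_{n-1}$ are $T_n$-measurable. Norms are Euclidean or spectral, $\preceq$ is the usual order on symmetric matrices, and a.s. stands for almost surely. The letters $c,C$ denote positive constants which may change from line to line.

## 2 Almost sure convergence theorem

### 2.1 Assumptions and theorem

Fix $\theta\in[\frac12,1)$, a real number $q\ge2$ and a closed ball $B$.

**(A1)** $\nabla g$ is locally Lipschitz, and each stationary point $x^*\in B$ has a neighbourhood on which $|g(x)-g(x^*)|^\theta\le C\|\nabla g(x)\|$.

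A Morse function, that is, a $C^2$ function whose Hessian is invertible at every stationary point, satisfies A1 with $\theta=\frac12$. By the inequality of Łojasiewicz (1963) and compactness, a real analytic function satisfies A1 with some $\theta<1$ depending on $B$.

**(A2)** $E[V_n\mid T_n]=0$ and $\sup_nE[\|V_n\|^q\mid T_n]<\infty$ a.s.

**(A3)** $A_n$ is symmetric, and $\sup_n\lambda_{\max}(A_n)/a_n<\infty$ and $\inf_n\lambda_{\min}(A_n)/b_n>0$ a.s.

**(A4)** The numbers $0<b_n\le a_n$ are deterministic, $\sum a_n^2<\infty$ and $\sum b_n=\infty$. The ratio $\kappa_n=a_n/b_n$ is nondecreasing and tends to infinity, and $a_n\kappa_n$ is bounded.

The last requirement only excludes irregular sequences, since the conditions on the two series imply $\liminf a_n\kappa_n=\liminf a_n^2/b_n=0$.

Put $r_n=\log(\kappa_{n+1}/\kappa_n)$. The three conditions are:

**(C1)** $R_n:=r_n\kappa_n^{\theta-1/2}/b_n\to0$;

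**(C2)** $Q_n:=a_n\kappa_n^{1+\theta}\to0$;

**(C3)** $\sum_n(a_n\kappa_n^{1/4})^q<\infty$.

Under A4 we have $a_n\kappa_n^{1/4}\le Ca_n^{3/4}$, so C3 is automatic when $q\ge8/3$.

**Theorem 1** *Assume A1–A4 and C1–C3. Then, a.s. on the event that $(X_n)$ stays in $B$:*

*(a) $g(X_n)$ has a limit $\ell$, and $g(X_n)-\ell=o(\kappa_n^{-1/2})$;*

*(b) $\nabla g(X_n)\to0$, and the distance from $X_n$ to the set of stationary points tends to $0$.*

For scalar steps, rates for $g(X_n)$ were derived from the Łojasiewicz inequality by Tadić (2015); see also Dereich and Kassing (2021). The passage from (a) to (b) is a weighted form of the crossing argument used by Bertsekas and Tsitsiklis (2000).

Throughout the paper we write

$$\epsilon_n=\kappa_n^{-1/2},\qquad \beta_n=b_n\epsilon_n^{2\theta-1}\le b_n .$$

Thus

$$r_n=R_n\beta_n,\qquad a_n^2=Q_n\beta_n\epsilon_n,\qquad \epsilon_n/\epsilon_{n+1}=e^{r_n/2},\qquad \sum r_n=\infty. \tag{2}$$

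### 2.2 Lemma

Part (a) will follow from a deterministic statement.

**Lemma 2** *Assume A4, C1 and C2. Let $e_n\to0$, let $\sum\zeta_n$ converge, and suppose that for large $n$*

$$e_{n+1}\le e_n-cb_n|e_n|^{2\theta}+Ca_n^2+\epsilon_n\zeta_n .$$

*Then $z_n=e_n/\epsilon_n\to0$.*

**Proof.** By (2), the hypothesis reads

$$e_{n+1}\le e_n-\epsilon_n\beta_n\big(c|z_n|^{2\theta}-CQ_n\big)+\epsilon_n\zeta_n. \tag{3}$$

Fix $\eta>0$. We consider only indices so large that $CQ_n\le c\eta^{2\theta}/2$ and that every sum $\sum_{n=i}^j\zeta_n$ has modulus less than $\eta$.

Suppose that $z_i\le-2\eta$. Since $e_n\to0$, there is a first $j>i$ with $e_j>-\eta\epsilon_i$. For $i\le n<j$ we have $z_n\le-\eta$, because $(\epsilon_n)$ is nonincreasing. Then (3) and Abel's inequality give

$$\eta\epsilon_i<e_j-e_i\le\sum_{n=i}^{j-1}\epsilon_n\zeta_n\le\eta\epsilon_i,$$

which is impossible. Hence $\liminf z_n\ge-2\eta$.

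For the upper bound, divide (3) by $\epsilon_{n+1}$. By C1, $e^{r_n/2}=1+o(\beta_n)$. Put $c'=c\eta^{2\theta-1}/2$. If $n$ is large and $z_n\ge\eta$, then

$$z_{n+1}\le e^{r_n/2}\big((1-c'\beta_n)z_n+\zeta_n\big)\le z_n-\tfrac12c'\eta\beta_n+\zeta_n .$$

If $n$ is large and $z_n<\eta$, then $z_{n+1}\le2\eta$.

By C1 and (2), $\sum\beta_n=\infty$, so $z_n<\eta$ infinitely often. After a sufficiently late such index, the two estimates give $z_n\le3\eta$. As $\eta$ is arbitrary, $z_n\to0$. ■

### 2.3 Proof of the theorem

We use the following theorem of Chow (1965). If $\xi_n$ is $T_{n+1}$-measurable, $E[\xi_n\mid T_n]=0$ and $1\le s\le2$, then $\sum\xi_n$ converges a.s. on the event $\{\sum E[|\xi_n|^s\mid T_n]<\infty\}$.

**Proof.** Put

$$G_n=\nabla g(X_n),\qquad d_n=\langle A_nG_n,G_n\rangle,\qquad D_n=d_1+\dots+d_n,$$

$$M_n=-\langle A_nG_n,V_n\rangle,\qquad N_n=a_n^2\big(\|V_n\|^2-E[\|V_n\|^2\mid T_n]\big).$$

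Constants may depend on the sample point. By A2 and A3,

$$\|A_nG_n\|^2\le Ca_nd_n,\qquad d_n\ge cb_n\|G_n\|^2,\qquad E[M_n^2\mid T_n]\le Ca_nd_n. \tag{4}$$

Chow's theorem gives the following facts a.s.

- $\sum A_nV_n$ converges, since $\sum a_n^2<\infty$.
- $\sum M_n/(1+D_n)$ converges, since $\sum d_n/(1+D_n)^2<\infty$.
- $\sum M_n/\epsilon_n$ converges on $\{\sum d_n<\infty\}$, since $a_n\kappa_n$ is bounded.
- $\sum N_n/\epsilon_n$ converges. Here we take $s=\min(q,4)/2$. The series $\sum(a_n^2\kappa_n^{1/2})^s$ is finite by C3 if $q\le4$, and by A4 otherwise.

Fix a trajectory in $B$ for which these facts hold, and let $L$ be a Lipschitz constant of $\nabla g$ on $B$. Taylor's inequality gives

$$g(X_{n+1})\le g(X_n)-d_n+M_n+L\|A_nG_n\|^2+L\|A_nV_n\|^2 .$$

Hence, for some constant $C_1$ and all large $n$,

$$g(X_{n+1})\le g(X_n)-\tfrac12d_n+Ca_n^2+\epsilon_n\zeta_n,\qquad \zeta_n=\frac{M_n+C_1N_n}{\epsilon_n}. \tag{5}$$

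(a) The series $\sum N_n$ converges by Abel's test. If $D_n\to\infty$, Kronecker's lemma gives $\sum_{k\le n}M_k=o(D_n)$. Then (5) yields $g(X_n)\to-\infty$, which cannot happen in $B$.

Therefore $\sum d_n<\infty$, and both $\sum\zeta_n$ and $\sum\epsilon_n\zeta_n$ converge. By (5), the bounded sequence $g(X_n)$ is eventually the sum of a nonincreasing sequence and a convergent one. So it has a limit $\ell$.

Put $e_n=g(X_n)-\ell$. There is $c>0$ such that $\|G_n\|\ge c|e_n|^\theta$ for large $n$. Otherwise a subsequence along which $\|G_n\|/|e_n|^\theta\to0$ would accumulate at a stationary point of value $\ell$, contradicting A1. By (4) and (5), Lemma 2 applies, and $z_n=e_n/\epsilon_n\to0$.

(b) Since $\sum b_n\|G_n\|^2<\infty$, we have $\liminf\|G_n\|=0$. Suppose that $\limsup\|G_n\|>2\delta>0$. Then there are arbitrarily large $i<j$ such that

$$\|G_i\|\ge2\delta,\qquad \|G_n\|\ge\delta\ \text{ for } i\le n<j,\qquad \|G_j\|<\delta .$$

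In particular $\|X_j-X_i\|\ge\delta/L$.

For $i\le n<j$ we have $d_n\ge cb_n$, whereas $a_n^2=o(b_n)$ and $r_n=o(b_n)$. For large $i$, (5) therefore gives

$$\frac{d_n}{4\epsilon_n}\le z_n-e^{-r_n/2}z_{n+1}+\zeta_n\le z_n-z_{n+1}+\zeta_n+\frac{d_n}{8\epsilon_n}.$$

By (4), we also have $\|A_nG_n\|\le Cd_n\sqrt{a_n/d_n}\le Cd_n/\epsilon_n$. Summing,

$$\frac\delta L\le\|X_j-X_i\|\le C\Big(z_i-z_j+\sum_{n=i}^{j-1}\zeta_n\Big)+\Big\|\sum_{n=i}^{j-1}A_nV_n\Big\| .$$

The right side tends to $0$ as $i\to\infty$, a contradiction. Thus $G_n\to0$, and the last assertion follows from the compactness of $B$. ■

## 3 First nonconvergence theorem

### 3.1 Functions and theorem

For $m\ge2$, define on $\mathbb R^3$

$$g_m(x,y,u)=|x|^m+(1-y^2)^2+u^2 .$$

This function is $C^2$, nonnegative and coercive, and it is a polynomial when $m$ is an even integer. Its stationary points are $(0,0,0)$ and $(0,\pm1,0)$. Estimating the three terms separately shows that it satisfies A1 on every ball whenever $\theta\ge1-1/m$.

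**Theorem 3** *Assume A4 and put $m=1/(1-\theta)$. In each of the following cases there is a process (1) in $\mathbb R^3$ satisfying A1, A2 and $b_nI\preceq A_n\preceq a_nI$, such that a.s. $(X_n)$ is bounded and $\limsup\|\nabla g(X_n)\|>0$.*

*(a) $\liminf R_n>0$. Here $g$ is a positive multiple of $g_m$, $V_n=0$, and the $A_n$ are deterministic.*

*(b) $\liminf Q_n>0$ and $r_n=o(a_n)$. Here $g=g_m$, and the $V_n$ are bounded, independent and identically distributed.*

*(c) C3 fails. Here $g=g_2$.*

For instance, (a) applies to $a_n=n^{-3/4}$, $b_n=n^{-1}$ and $\theta=\frac12$. So the three conditions

$$\sum\lambda_{\max}(A_n)^2<\infty,\qquad\sum\lambda_{\min}(A_n)=\infty,\qquad\frac{\lambda_{\max}(A_n)^2}{\lambda_{\min}(A_n)}\to0$$

do not imply $\nabla g(X_n)\to0$, even with deterministic matrices, no errors and a coercive Morse polynomial.

### 3.2 Lemma

Write $g_m=1+h(x,y)+u^2$, where $h=|x|^m-2y^2+y^4$. The next lemma shows that a height $\epsilon_N$ above the saddle is enough for a round trip of fixed size.

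**Lemma 4** *Assume A4. There are $\delta,c_0>0$, depending only on $m$, and an index $N_0$ with the following property. Let $N\ge N_0$, $|x_N|<\delta$ and $|x_N|^m\ge\epsilon_N$. Then there are $N'>N$ and $2\times2$ matrices $b_nI\preceq A_n\preceq a_nI$, $N\le n<N'$, such that the sequence*

$$Z_N=(x_N,0),\qquad Z_{n+1}=Z_n-A_n\nabla h(Z_n)$$

*stays in the unit disc, visits a point where $\|\nabla h\|\ge c_0$, and ends at $Z_{N'}=(x_{N'},0)$ with $0<|x_{N'}|<|x_N|$. The construction is measurable in $x_N$.*

**Proof.** Let $M$ and $L$ bound $\|\nabla h\|$ and $\|\nabla^2h\|$ on the unit disc; note that $M\ge2$. Put $\delta=1/(240M)$, and choose $N_0$ so that for $n\ge N_0$

$$\kappa_n\ge64,\qquad La_n\le1,\qquad 2Ma_n\le\delta,\qquad 12M^2a_n\le1 .$$

By symmetry we may take $x_N>0$. Let $\Delta=\{x>0,\ y\ge0,\ x+y\le2\delta\}$.

*One step.* At $Z\in\Delta$ write $G=\nabla h(Z)=(k_1,-k_2)$, so that $k_1>0$ and $k_2\ge0$. The vector $H=(k_2,k_1)$ is orthogonal to $G$ and has the same norm. Put $\tau_n=\frac12\sqrt{a_nb_n}\ge4b_n$. For $|t|\le\tau_n$, set

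$$v=b_nG-tH,\qquad A_n=b_nI+\frac{vv^{\top}}{b_n\|G\|^2}.$$

The eigenvalues of $A_n$ are $b_n$ and $2b_n+t^2/b_n\le a_n$. The next point is

$$Z'=Z-2b_nG+tH,\qquad\text{with}\quad\|Z'-Z\|^2\le a_nb_n\|G\|^2 .$$

For $0\le s\le1$, Taylor's formula gives

$$sb_n\|G\|^2\le h(Z)-h\big(Z+s(Z'-Z)\big)\le3sb_n\|G\|^2. \tag{6}$$

The sum $x+y$ changes by $t(k_1+k_2)-2b_n(k_1-k_2)$, which has modulus at most $\delta$. Call the step *full* if $t=\pm\tau_n$. In a full step this change has the sign of $t$ and modulus at least $\tau_n\|G\|/2$. Since $b_n/\tau_n=2\epsilon_n$, a full step lowers $h$ by at most $12M\epsilon_N$ times the modulus of the change in $x+y$.

*The round trip.* Take $t=\tau_n$ until $x+y\ge\delta$; these steps increase $y$. Then take $t=-\tau_n$ for as long as this leaves $y>0$. At the first step where it would not, choose the value $t\in[-\tau_n,0]$ which makes $y=0$, and stop. Such a value exists because $t=0$ does not decrease $y$.

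Suppose that $Z_N,\dots,Z_n$ lie in $\Delta$. Up to $Z_{n+1}$, the full steps change $x+y$ by a total of at most $2\delta$ on the way out and $3\delta$ on the way back. So along the polygonal line ending at $Z_{n+1}$, the function $h$ falls by at most

$$60M\delta\epsilon_N+3M^2b_n\le\epsilon_N/2 .$$

Thus $h\ge\epsilon_N/2$ on this line. As $h(0,y)\le0$ in the unit disc, the line does not meet $\{x=0\}$. The rule then gives $Z_{n+1}\in\Delta$; for the final step, use $x_{N'}^m=h(Z_{N'})<x_N^m$.

By induction, $x^m\ge h\ge\epsilon_N/2$ at every iterate, so $\|G\|$ is bounded below. By (6) and $\sum b_n=\infty$, the trip ends in finitely many steps. It visits the compact set $\{x,y\ge0,\ \delta\le x+y\le2\delta\}$, on which $\|\nabla h\|$ has a positive minimum $c_0$. ■

### 3.3 Proof of the theorem

**Proof.** The three constructions follow one scheme. Write $X_n=(x_n,y_n,u_n)$, and take $A_n=b_nI$ for $n<N_0$, where $N_0$ is enlarged when necessary.

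From $N_0$ on, the process is either on a round trip or *waiting*. A waiting step starts from a point with $y_n=0$ and $|x_n|^m<\epsilon_n$, and it keeps $y=0$. Whenever no trip is in progress and $|x_n|^m\ge\epsilon_n$, we start the trip of Lemma 4. During a trip, $A_n$ is block diagonal with third diagonal entry $a_n/4$, and the first two coordinates of $V_n$ vanish.

It suffices to check that $(u_n)$ is bounded, that waiting steps keep $|x|<\delta$, and that every waiting period ends a.s. There are then infinitely many trips.

(a) Choose $R>0$ such that $r_n\ge R\beta_n$ for large $n$. Choose $\mu>0$ with $\mu m\sup_n b_n\le\frac12$ and $8\mu m^2\le R$. Let $g=\mu g_m$, $V_n=0$ and $X_1=(\delta/2,0,0)$. For the trips, apply Lemma 4 to $(\mu a_n,\mu b_n)$ and divide the matrices by $\mu$.

While waiting, take $A_n=b_nI$. Then $u_n=0$ and

$$x_{n+1}=x_n(1-\mu mb_nx_n^{m-2})\in(0,x_n).$$

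Moreover $b_nx_n^{m-2}\le b_n\epsilon_n^{1-2/m}=\beta_n$. Using $\log(1-s)\ge-2s$ on $[0,\frac12]$, we get

$$\log\frac{x_{n+1}^m}{\epsilon_{n+1}}-\log\frac{x_n^m}{\epsilon_n}\ge\frac{r_n}2-2\mu m^2\beta_n\ge\frac{r_n}4 .$$

Since $\sum r_n=\infty$, the waiting period ends.

(b) Let $X_1=0$ and $V_n=(0,0,\sigma\xi_n)$, where the $\xi_n$ are independent uniform signs and $\sigma>0$ satisfies

$$\sigma^2>384m^2/\liminf Q_n .$$

Put $\Gamma_n=m\epsilon_n^\theta$. While waiting, $|\partial_xg(X_n)|\le\Gamma_n$. With $\operatorname{sgn}0=1$, define

$$\rho_n=\operatorname{sgn}(x_n)\frac{u_n}{\Gamma_n}\mathbf 1_{\{|u_n|\le\Gamma_n\}},\qquad w_n=(-\rho_n,0,1)^\top,$$

and use the waiting matrix

$$A_n=3b_n\operatorname{diag}(1,1,0)+\frac{a_n}4w_nw_n^\top .$$

We have $A_n\preceq(3b_n+a_n/2)I\preceq a_nI$. Also $A_n\succeq b_nI$, because $v_3^2\le2v_1^2+2(v_3-\rho_nv_1)^2$ for every $v\in\mathbb R^3$.

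A waiting step is

$$x_{n+1}=x_n-3b_n\partial_xg(X_n)+\rho_nS_n,\qquad u_{n+1}=u_n-S_n,\qquad S_n=\frac{a_n}4(k_nu_n+\sigma\xi_n), \tag{7}$$

where $k_n=2-|\partial_xg(X_n)|/\Gamma_n$ if $|u_n|\le\Gamma_n$, and $k_n=2$ otherwise. Thus $k_n\in[1,2]$. The equation for $u$ also holds during trips, with $k_n=2$. A waiting step moves $x$ by at most $3b_n\Gamma_n+a_n(2\Gamma_n+\sigma)/4$, so it keeps $|x|<\delta$ if $N_0$ is large.

We first show that $U_n=u_n/\Gamma_n\to0$ a.s. Since $r_n=o(a_n)$, for large $n$ we have

$$U_{n+1}=\pi_nU_n-t_n\xi_n,\qquad 0\le\pi_n\le1-a_n/8,\qquad t_n^2\le Ca_n^2\kappa_n^\theta\le Ca_n^{2-\theta},$$

where $\pi_n$ is $T_n$-measurable and $t_n$ is deterministic. Take an integer $k\ge m$. The binomial formula and Young's inequality give

$$\begin{aligned}E[U_{n+1}^{2k}\mid T_n]&\le(1-a_n/8)U_n^{2k}+C\big(t_n^2U_n^{2k-2}+t_n^{2k}\big)\\&\le(1-a_n/16)U_n^{2k}+Ca_n(t_n^2/a_n)^k .\end{aligned}$$

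The last term is at most $Ca_n^2$, since $k(1-\theta)\ge1$. By the almost supermartingale theorem of Robbins and Siegmund (1971), $U_n^{2k}$ converges and $\sum a_nU_n^{2k}<\infty$ a.s. As $\sum a_n=\infty$, the limit is $0$.

Now suppose that a waiting period never ends. For large $n$ we have $|u_n|\le\Gamma_n$ and $|S_n|\ge\sigma a_n/8$. By (7),

$$|x_{n+1}|\ge|x_n|-3b_n\Gamma_n+\frac{u_nS_n}{\Gamma_n},\qquad u_{n+1}^2=u_n^2-2u_nS_n+S_n^2 .$$

Put $\Lambda_n=|x_n|+u_n^2/(2\Gamma_n)$. Since $\Gamma_{n+1}\le\Gamma_n$ and the terms in $u_nS_n$ cancel,

$$\Lambda_{n+1}-\Lambda_n\ge\frac{S_n^2}{2\Gamma_n}-3b_n\Gamma_n\ge\frac{a_n^2}{\Gamma_n}\Big(\frac{\sigma^2}{128}-\frac{3m^2}{Q_n}\Big)>0$$

for large $n$. But $0\le\Lambda_n\le\epsilon_n^{1/m}+\Gamma_n/2\to0$, a contradiction.

(c) Use the scheme with $m=2$ and $X_1=0$. Put $J_n=2\sqrt{\epsilon_n}/a_n$. Let the $\xi_n$ be independent and symmetric, with $|\xi_n|=J_n$ with probability $\min(1,J_n^{-q})$ and $\xi_n=0$ otherwise.

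While waiting, take $A_n=a_nI$ and $V_n=(\xi_n,0,0)$. At all other times take $V_n=0$. Then A2 holds and $u_n=0$.

A waiting step is $x_{n+1}=(1-2a_n)x_n-a_n\xi_n$, so $|x_{n+1}|\le3\sqrt{\epsilon_n}<\delta$. If $\xi_n\ne0$, then $|x_{n+1}|\ge\sqrt{\epsilon_n}\ge\sqrt{\epsilon_{n+1}}$ and the waiting period ends. Since C3 fails, $\sum P(\xi_n\neq0)=\infty$. By the Borel–Cantelli lemma, $\xi_n\ne0$ infinitely often a.s. ■

In all three examples $\langle A_nG_n,G_n\rangle/\|A_n\|\to0$. Indeed, $G_n\to0$ along the waiting times, and the ratio is $O(\kappa_n^{-1}+u_n^2)$ during trips. This ratio is the quantity $F_n(X_n)$ of Monnez (2006), so his continuity assumption H1c holds in these examples.

## 4 Second nonconvergence theorem

The preceding examples use particular functions and degenerate errors. For $\theta=\frac12$, the failure at the boundary of C2 needs neither.

**Theorem 5** *Let $g$ be any $C^\infty$ function on $\mathbb R^p$ with a stationary point at which the Hessian is invertible and indefinite. Let $X_1$ be any point, let the $V_n$ be independent standard Gaussian vectors, and let $\frac12<\alpha<\frac35$. There are $T_n$-measurable matrices with*

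$$n^{-5\alpha/3}I\preceq A_n\preceq n^{-\alpha}I$$

*such that, with positive probability, $(X_n)$ is bounded and $\limsup\|\nabla g(X_n)\|>0$.*

This may be compared with Pemantle (1990), where nondegenerate errors prevent a process with scalar steps from converging to a saddle. Here the errors are what keeps the process near the level of the saddle.

**Proof.** Write $\epsilon=\epsilon_n=n^{-\alpha/3}$, $a=\epsilon^3$ and $b=\epsilon^5$. Then $a^2=b\epsilon$. Since $5\alpha/3<1$, we also have $\epsilon_n/\epsilon_{n+1}=1+o(b)$.

*Coordinates.* Assume that $g=0$ at the saddle. By the Morse lemma there are smooth local coordinates $(x,y)$, both of positive dimension, in which $g=\|x\|^2-\|y\|^2$. Gradients and matrices always refer to the original Euclidean structure, and $c,C$ depend only on $g$ and the chart.

We shall choose constants $s,\eta,K,\delta,N$, in this order. Put

$$z=-g/\epsilon,\qquad F_0=\|x\|^2,\qquad F_1=\|x-2\delta\mathbf e_1\|^2,$$

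where $\mathbf e_1$ is the first basis vector. Let $\mathcal U_n$ be the part of the chart where $s\le z\le6s$ and $\|x\|\le2\delta$. For small $\delta$ and large $n$, it lies in a fixed compact subset of the chart.

On $\mathcal U_n$ we have $\|y\|^2=\|x\|^2+\epsilon z$. With $G=\nabla g$, it follows that

$$c(\|x\|^2+\epsilon z)\le\|G\|^2\le C(\|x\|^2+\epsilon z). \tag{8}$$

Since $\|y\|\ge\|x\|$, in the chart $dF_j$ makes an angle of at least $\pi/4$ with the line spanned by $dg$. Let $w_j$ be the normalized projection of $\nabla F_j$ on $G^\perp$, with $w_j=0$ if $F_j=0$. Then

$$\langle\nabla F_j,w_j\rangle\ge c\sqrt{F_j},\qquad\|\nabla F_j\|\le C\sqrt{F_j}. \tag{9}$$

The chart vector $(\mathbf e_1,\langle x,\mathbf e_1\rangle y/\|y\|^2)$ is tangent to the level set of $g$, and its norm lies between $1$ and $\sqrt2$. On it, the Hessian of $g$ in the chart takes a value at least $2(1-\|x\|^2/\|y\|^2)\ge0$. A change of coordinates alters the Hessian by $O(\|G\|)$. So the corresponding unit vector $e\in G^\perp$ satisfies

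$$\langle\nabla^2g\,e,e\rangle\ge c-\frac{C\|x\|^2}{s\epsilon}-C\|G\|. \tag{10}$$

*The matrices.* Take $A_n=bI$ for $n<N$. The law of $X_N$ has full support, so with positive probability $X_N$ lies in the open set $\{2s<z<3s,\ \|x\|<\delta\}$. We work on this event. Outside it, and from the first time $X_n\notin\mathcal U_n$, take $A_n=bI$.

Until that time, define a mode $j_n$ by

- $j_n=0$ if $\|x_n\|\ge\delta$;
- $j_n=1$ if $\|x_n\|<\delta$ and $z_n\le3s$;
- $j_n=j_{n-1}$ otherwise.

Write $F=F_{j_n}$ and $w=w_{j_n}$. In both modes $\sqrt F\ge\|x\|$ at $X_n$. With $\chi=\mathbf 1_{\{z_n\ge2s\}}$, set

$$v=b\frac G{\|G\|}+\eta\epsilon^4w,\qquad A_n=bI+\frac{vv^\top}b+\chi\frac a2ee^\top .$$

For $\eta\le\frac12$ and large $N$, we have $bI\preceq A_n\preceq aI$. Moreover

$$A_nG=2bG+\eta\epsilon^4\|G\|w,\qquad\big\|A_n-\chi\tfrac a2ee^\top\big\|\le2b+\eta^2a. \tag{11}$$

*Drifts and variances.* For the purpose of taking expectations, extend $g$ and $x$ from a neighbourhood of the above compact set to smooth compactly supported functions. If $\phi$ has bounded derivatives of orders one to three, the increment $\phi(X_{n+1})-\phi(X_n)$ has conditional mean

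$$-\langle\nabla\phi,A_nG\rangle+\tfrac12\operatorname{tr}(A_n\nabla^2\phi\,A_n)+O(\|A_nG\|^2+a^3)$$

and conditional variance at most $2\|A_n\nabla\phi\|^2+Ca^4$.

Let $\mathcal Dz$ and $\mathcal DF$ be the conditional mean increments of $z$ and $F$, the mode being held fixed during the step. By (9) and (11), for large $N$,

$$\mathcal Dz=2\epsilon^4\|G\|^2-\frac b8\chi\langle\nabla^2g\,e,e\rangle+O(\eta^2b), \tag{12}$$

$$\mathcal DF\le-c\eta\epsilon^4\|G\|\sqrt F+C\epsilon^6. \tag{13}$$

The increments of $z$, $F$ and $X$ all have conditional variance at most $Ca^2$. For $z$ this uses $\|A_nG\|^2/\epsilon^2\le C\epsilon^6$.

When $\chi=0$, (8) and (12) give $\mathcal Dz\ge b(cs-C\eta^2)$. When $\chi=1$, they give together with (10)

$$\mathcal Dz\le b\big(-c+Cs+C\eta^2+C\|G\|\big)+C\epsilon^4\|x\|^2/s .$$

Choose $s$ small, and then $\eta$ small compared with $s$. Since $\|G\|\sqrt F\ge c\|x\|^2$, we can choose $K$ so that $K$ times the negative term in (13) absorbs $C\epsilon^4\|x\|^2/s$. Next choose $\delta$ so small that $32K\delta^2\le s$ and that $C\|G\|$ is small on $\mathcal U_n$ for large $n$. Finally, note that $\|G\|\ge c\sqrt{s\epsilon}$ and $\epsilon^{9/2}/b\to\infty$. For large $N$ we obtain

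$$\begin{aligned}\mathcal Dz&\ge0&&\text{if }z<2s,\\ \mathcal Dz+K\mathcal DF&\le-cb&&\text{if }z\ge2s,\\ \mathcal DF&\le-b&&\text{if }F\ge\delta^2.\end{aligned} \tag{14}$$

*The process stays in $\mathcal U_n$.* Consider the martingales formed by the centred increments of $z$, $F$ and $X$, from time $N$ up to the exit time. Since $\sum a_n^2<\infty$, Doob's inequality gives an event of conditional probability at least $\frac12$ on which their oscillations are $o(1)$ as $N\to\infty$. On this event single increments are also uniformly $o(1)$, so the extensions agree with $g$ and $x$ at every point reached.

Up to and including the exit time, (14) gives three bounds.

1. By its first line, $z_n\ge2s-o(1)$.
2. Whenever $\|x_n\|\ge\delta$, the mode is $0$. By the third line, $\|x_n\|^2\le\delta^2+o(1)$.
3. During a run of indices with $z_n>3s$, the mode changes at most once. On each part with constant mode, $z$ rises by at most $16K\delta^2+o(1)$, by the second line and $0\le F\le16\delta^2$. Hence $z_n\le4s+o(1)$.

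For large $N$ these bounds exclude an exit. In particular $(X_n)$ is bounded on this event.

*The gradient does not tend to zero.* On the same event, suppose that $\|x_n\|<\delta$ for all large $n$. Then the mode is eventually constant.

If it is $1$, then $F\ge\delta^2$, and the third line of (14) forces $F\to-\infty$, since $\sum b_n=\infty$. If it is $0$, then $z_n>3s$ for all large $n$, and the second line forces $z+KF\to-\infty$. Both are impossible. So $\|x_n\|\ge\delta$ infinitely often, and at those times $\|G\|\ge c\delta$ by (8). ■

## 5 Corollary

Fix $q\ge2$. Call the bounds $(a_n,b_n)$ *safe* for a class of functions if, for every $g$ in the class, in every dimension, and for every process (1) satisfying A2 and A3, we have $\nabla g(X_n)\to0$ a.s. on the event that $(X_n)$ is bounded. Let $\mathcal L_\theta$ be the class of functions satisfying A1 on every ball.

**Corollary 6** *(a) Assume A4, and suppose that $R_n$ and $Q_n$ have limits in $[0,\infty]$. The bounds are safe for $\mathcal L_\theta$ if and only if C1, C2 and C3 hold.*

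*In (b)–(d), let $a_n=n^{-\alpha}$ and $b_n=n^{-\alpha-\gamma}$, with $\frac12<\alpha<1$ and $0<\gamma\le1-\alpha$.*

*(b) The bounds are safe for $\mathcal L_\theta$ if and only if*

$$\gamma<\min\Big\{\frac{2(1-\alpha)}{1+2\theta},\ \frac\alpha{1+\theta},\ 4\Big(\alpha-\frac1q\Big)\Big\}.$$

*(c) They are safe for real analytic functions, or equivalently for coercive polynomials, if and only if*

$$\gamma\le\min\Big\{\frac{2(1-\alpha)}3,\ \frac\alpha2\Big\}\qquad\text{and}\qquad\gamma<4\Big(\alpha-\frac1q\Big).$$

*For $q>2$, the largest safe exponent is $\gamma=2/7$, attained by $[b_n,a_n]=[n^{-6/7},n^{-4/7}]$.*

*(d) Suppose that $\gamma<1-\alpha$. Fix a $C^\infty$ Morse function with a saddle point, an initial point, and independent standard Gaussian errors. Then $\nabla g(X_n)\to0$ a.s. on the event of boundedness, for every choice of matrices satisfying A3, if and only if $\gamma<2\alpha/3$.*

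**Proof.** (a) Sufficiency is Theorem 1, applied to the balls of integer radius about the origin. If C1 fails, Theorem 3(a) applies. If C1 holds and C2 fails, then $r_n=o(a_n)$ by (2), and Theorem 3(b) applies. If C3 fails, Theorem 3(c) applies.

(b) A4 holds, and

$$R_n\sim\gamma n^{\alpha-1+\gamma(\theta+1/2)},\qquad Q_n=n^{\gamma(1+\theta)-\alpha},\qquad a_n\kappa_n^{1/4}=n^{\gamma/4-\alpha}.$$

The claim follows from (a).

(c) The stated conditions hold exactly when the inequality in (b) holds for every $\theta\in[\frac12,1)$. In that case Theorem 1 applies to an analytic function on each ball. Otherwise the inequality in (b) fails for $\theta=1-1/m$ with $m$ a large even integer, and the example given by Theorem 3 is a coercive polynomial. The quantities $2(1-\alpha)/3$ and $\alpha/2$ are equal at $\alpha=4/7$, where their value is $2/7$. Finally, $2/7<4(4/7-1/q)$ exactly when $q>2$.

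(d) If $\gamma<2\alpha/3$, use (b) with $\theta=\frac12$ and $q=4$. If $\gamma\ge2\alpha/3$, then $\alpha<3/5$ and $n^{-5\alpha/3}\ge b_n$, so Theorem 5 applies. ■

Part (a) also covers steps of order $1/n$. Take $a_n=1/n$ and $\kappa_n=(\log(n+2))^\gamma$, with $0<\gamma\le1$. Then C2 and C3 hold, and $R_n\sim\gamma(\log n)^{\gamma(\theta+1/2)-1}$. As in (c), these bounds are safe for analytic functions exactly when $\gamma\le2/3$.

The necessity statements concern the worst choice of matrices within the spectral bounds, and our examples use nondiagonal matrices. Theorem 1 applies to diagonal steps, but we do not determine whether they tolerate faster growth.

## References

Bertsekas, D.P., Tsitsiklis, J.N. (2000), Gradient convergence in gradient methods with errors, *SIAM J. Optim.* **10**, 627-642.

Chow, Y.S. (1965), Local convergence of martingales and the law of large numbers, *Ann. Math. Statist.* **36**, 552-558.

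Dereich, S., Kassing, S. (2021), Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes, arXiv:2102.09385.

Leluc, R., Portier, F. (2023), Asymptotic analysis of conditioned stochastic gradient descent, *Trans. Mach. Learn. Res.*

Łojasiewicz, S. (1963), Une propriété topologique des sous-ensembles analytiques réels, in: *Les Équations aux Dérivées Partielles* (CNRS, Paris) pp. 87-89.

Monnez, J.-M. (2006), Almost sure convergence of stochastic gradient processes with matrix step sizes, *Statist. Probab. Lett.* **76**, 531-536.

Patel, V. (2022), Stopping criteria for, and strong convergence of, stochastic gradient descent on Bottou-Curtis-Nocedal functions, *Math. Program.* **195**, 693-734.

Patel, V., Zhang, S., Tian, B. (2022), Global convergence and stability of stochastic gradient descent, *Adv. Neural Inf. Process. Syst.* **35**.

Pemantle, R. (1990), Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* **18**, 698-712.

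Robbins, H., Siegmund, D. (1971), A convergence theorem for nonnegative almost supermartingales and some applications, in: J.S. Rustagi, ed., *Optimizing Methods in Statistics* (Academic Press, New York) pp. 233-257.

Tadić, V.B. (2015), Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, *Stochastic Process. Appl.* **125**, 1715-1755.
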